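\documentclass[11pt]{report}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdis}{\stackrel{\mathrm{d}}{=}}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

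\title{\textsc{Identifiability and Tail Properties of\\ Scale Mixture Copulas on Monotone Spheres}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bS$ be a positive random vector with a fixed law on the unit sphere of a monotone homogeneous function, and let $R>0$ be independent of $\bS$. Among the mixtures $R\bS$ with continuous marginals, we determine exactly which ones share a copula. If the support of one component of $\bS$ contains an interval $(0,\delta)$, then the copula determines the law of $R$ up to scale. No densities or moments are assumed, and the statement fails without monotonicity. It follows that the radial part is identifiable for all elliptical copulas of rank at least two, and for all Liouville copulas with given Dirichlet parameters.

We also prove an asymptotic counterpart on spheres of monotone norms, under continuity and support conditions that hold, for instance, when $\bS$ has a positive density on the simplex. The copula is then attracted to an extreme value copula other than independence if and only if the tail of $R$ is regularly varying with index in $(-\infty,0]$.
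\end{abstract}

\tableofcontents

\chapter{Introduction and preliminaries}

Quantities that are observed together often respond to a common cause. Losses in a credit portfolio follow the state of the economy, and rainfall at neighboring stations reflects the strength of one storm. A simple model for this is the \emph{scale mixture} $R\bS$. The \emph{radial part} $R>0$ describes the size of an event, and the independent \emph{angular part} $\bS$ describes how it is shared between the components.

In applications one usually keeps only the dependence structure of such a model and fits the marginals separately. Recall that if $\bX$ has continuous marginal distribution functions $F_1,\dots,F_d$, its \emph{copula} $C$ is the distribution function of $\boldsymbol U=(F_1(X_1),\dots,F_d(X_d))$. Its \emph{survival copula} $\hat C$ is that of $\1-\boldsymbol U$. The definition of $R$, however, refers to the original marginals, which the copula has discarded. This raises two questions. Does the copula still determine $R$, apart from a scale factor? And does the extremal behavior of the copula determine that of $R$?

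Both are well understood when $\bS$ is uniform on the unit simplex. The survival copulas are then exactly the Archimedean copulas, by McNeil and Ne\v{s}lehov\'a \cite{MN09}. Larsson \cite{L08}, whose thesis is our starting point, shows in his Section 2.5 that such a copula determines $R$ up to scale. In Sections 4.1 and 6.2 he links regular variation of $R$ to that of the generator and derives the extreme value limit. See also Larsson and Ne\v{s}lehov\'a \cite{LN11} and Charpentier and Segers \cite{CS09}. The proofs rest on the additive form of the copula and on the inversion formula for the Williamson transform. Neither is available for a general angular part.

Other angular parts are nevertheless in common use. They give the elliptical copulas, the Liouville copulas \cite{MN10} and the models for extremes in \cite{WTDE17,EOW19}. The identifiability results we know of concern particular families. Derumigny and Fermanian \cite{DF22} give sufficient conditions for identifying the density generator of an elliptical copula, and the related Archimax family is treated in \cite{CFN20,DT26}.

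As for extremes, Belzile and Ne\v{s}lehov\'a \cite{BN17} and Engelke et al.~\cite{EOW19} derive the tail of the copula from assumptions on $R$. The elliptical case, including converse statements, is studied in \cite{HL02,S02}. The inverse theorems of \cite{JMRS09,DMRS14} recover regular variation of a factor from that of the product, and so they use the marginals.

We treat both questions for angular parts on a \emph{monotone sphere}, such as the simplex or the positive part of an $\ell_p$-sphere. Chapter \ref{ch:id} contains the main result, Theorem \ref{thm:main}. For any fixed angular law on such a sphere, it gives a necessary and sufficient condition for two mixtures with continuous marginals to have the same copula. In particular, the copula always determines $R$ up to scale if and only if the ratios of support points of the individual components of $\bS$ form a dense subset of $(0,\infty)$. We deduce identifiability of elliptical copulas of rank at least two, and show by examples that monotonicity cannot be dropped.

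Chapter \ref{ch:tail} concerns componentwise maxima. Under the additional conditions (T1)--(T3) stated there, Theorem \ref{thm:tail} shows that their copulas have a limit other than independence exactly when $R$ is regularly varying. This covers every angular part with a positive density on the simplex.

A few words on notation. Vectors are in boldface, $d\geq2$ is the dimension, and $\1=(1,\dots,1)$. Inequalities and functions act on vectors componentwise. The quantile function of $F$ is $F^{\leftarrow}$. We write $R\in\RV_{-\alpha}$ if $\P[R>cr]/\P[R>r]\to c^{-\alpha}$ as $r\to\infty$ for all $c>0$.

A pair of real random variables with distribution functions $F$ and $G$ is \emph{comonotone} if it is distributed as $(F^{\leftarrow}(U),G^{\leftarrow}(U))$ with $U$ standard uniform. Equivalently, $(a-\tilde a)(b-\tilde b)\geq0$ for any two points $(a,b)$ and $(\tilde a,\tilde b)$ of its support; see \cite{N06}, Section 2.5. We shall need the following standard facts.

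\begin{lemma}\label{lem:como}
Two random vectors $\bX$ and $\bY$ with continuous marginals have the same copula if and only if they can be coupled so that every pair $(X_i,Y_i)$ is comonotone. Such a pair lies a.s.~in a fixed set on which $a\leq\tilde a$ is equivalent to $b\leq\tilde b$.
\end{lemma}

\begin{proof}
Let $F_i$ and $G_i$ be the marginals. If $\boldsymbol U$ is distributed according to a common copula, put $X_i=F_i^{\leftarrow}(U_i)$ and $Y_i=G_i^{\leftarrow}(U_i)$. Conversely, comonotonicity and continuity give $F_i(X_i)=G_i(Y_i)$ a.s., so the copulas agree. The set in question is $\{(F_i^{\leftarrow}(u),G_i^{\leftarrow}(u)) \mid 0<u<1\}$, since both quantile functions are strictly increasing.
\end{proof}

\begin{lemma}\label{lem:rec}
\begin{itemize}
\item[(i)] If $A\leq B$ a.s.~and $A\eqdis B$, then $A=B$ a.s.
\item[(ii)] Let $(\bw^k)_{k\in\mathbb Z}$ be a stationary sequence in $\R^m$. Almost surely, each of its terms is a cluster point of the sequence both as $k\to\infty$ and as $k\to-\infty$.
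\end{itemize}
\end{lemma}

\begin{proof}
For $(i)$, note that $\arctan B-\arctan A$ is non-negative with mean zero. For $(ii)$, apply Poincar\'e's recurrence theorem, for the shift and for its inverse, to the events $\{\bw^j\in O\}$, where $j\in\mathbb Z$ and $O$ runs through a countable base of open sets.
\end{proof}

\chapter{Scale mixture copulas}\label{ch:id}

Section \ref{sec:def} introduces the models. Section \ref{sec:coup} shows that two natural ways of coupling a pair of distributions must agree whenever both are possible. This leads to the main result in Section \ref{sec:main}. Sections \ref{sec:ell} and \ref{sec:cont} apply it to elliptical copulas and to convergence of copulas.

\section{Definition and examples}\label{sec:def}

\begin{definition}
A \emph{monotone gauge} is a function $N:(0,\infty)^d\to(0,\infty)$ such that $N(c\bx)=cN(\bx)$ for $c>0$, and $N(\bx)\leq N(\by)$ for $\bx\leq\by$. The set $\{N=1\}$ is called a \emph{monotone sphere}.
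\end{definition}

A non-empty set $A\subset(0,\infty)^d$ lies on some monotone sphere if and only if none of its points is strictly larger than another in every coordinate. Necessity is clear. For sufficiency, take $N(\bx)=\inf_{\boldsymbol a\in A}\max_i x_i/a_i$.

\begin{example}
Let $N=\|\cdot\|_1$. The survival copula of $R\bS$ is Archimedean if $\bS$ is uniform, and is a Liouville copula if $\bS$ is Dirichlet distributed. The norms $\|\cdot\|_p$, $1\leq p\leq\infty$, the minimum and the geometric mean are also monotone gauges. Every distribution on $(0,\infty)^d$ with a density of the form $g(N(\bx))$ is a scale mixture whose angular part lies on $\{N=1\}$.
\end{example}

Unless stated otherwise, $N$ is a monotone gauge, $N(\bS)=1$ a.s., and radial parts are positive and independent of $\bS$. It is convenient to take logarithms, which does not affect the copula. Put
$$
Z:=\log R,\qquad \be:=\log\bS,\qquad L(\bx):=\log N(e^{\bx}).
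$$
The mixture becomes $Z\1+\be$, and
\begin{equation}\label{eq:L}
L(\bx+c\1)=L(\bx)+c,\qquad L(\by)-L(\bx)\leq\max_i\,(y_i-x_i).
\end{equation}
In particular $L$ is continuous, and $L(Z\1+\be)=Z$.

\section{Coordinatewise and radial couplings}\label{sec:coup}

Two distributions with the same copula can be coupled by moving each coordinate monotonically. Two scale mixtures with the same angular part can be coupled by moving monotonically along rays. We compare these couplings by going forward with the first and backward with the second, over and over.

The idea of forming a stationary chain from two couplings appears in Beiglb\"ock's work on optimal transport \cite{B15}. As we have no integrability, we follow the largest displacement along the chain instead of an average cost. This is in the spirit of $L^\infty$ transport \cite{CDJ08}.

\begin{proposition}\label{prop:two}
Let $(\bX,\bY)$ and $(\tilde\bX,\tilde\bY)$ be two couplings of the same two distributions on $\R^d$, both of which have continuous marginals. Suppose that
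\begin{itemize}
\item[(a)] $(X_i,Y_i)$ is comonotone for every $i$;
\item[(b)] $\tilde\bY-\tilde\bX$ is a.s.~a multiple of $\1$, and $(L(\tilde\bX),L(\tilde\bY))$ is comonotone.
\end{itemize}
Then $(\bX,\bY)\eqdis(\tilde\bX,\tilde\bY)$.
\end{proposition}

\begin{proof}
Given $\bx^k$, draw $\by^k$ from the law of $\bY$ given $\bX=\bx^k$. Then draw $\bx^{k+1}$ from the law of $\tilde\bX$ given $\tilde\bY=\by^k$. The law of $\bX$ is invariant for this Markov chain. Hence there is a stationary version, indexed by $k\in\mathbb Z$, with
$$
(\bx^k,\by^k)\eqdis(\bX,\bY),\qquad(\bx^{k+1},\by^k)\eqdis(\tilde\bX,\tilde\bY).
$$
It suffices to prove that $\bx^1=\bx^0$ a.s. Define $h_i^k$, $\tau_k$ and $m_k$ by
$$
h_i^k=y_i^k-x_i^k,\qquad \by^k=\bx^{k+1}+\tau_k\1,\qquad m_k=\max(\tau_k,h_1^k,\dots,h_d^k).
$$
Put $r_k:=L(\bx^{k+1})$ and $r_k':=L(\by^k)=r_k+\tau_k$. Outside one null set the following hold:
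\begin{itemize}
\item all pairs $(x_i^k,y_i^k)$ lie in the sets of Lemma \ref{lem:como};
\item all pairs $(r_k,r_k')$ lie in the support of the comonotone pair in (b);
\item the conclusion of Lemma \ref{lem:rec} $(ii)$ holds for $\bw^k:=(\bx^k,\by^k,\bx^{k+1})$.
\end{itemize}

\emph{Step 1: a bound on finite segments.} Fix $n\geq1$ and let $M:=\max_{0\leq k\leq n}m_k$. We claim that
\begin{equation}\label{eq:seg}
M\leq\max\left(r_0'-r_n,\ y_1^n-x_1^0,\ \dots,\ y_d^n-x_d^0\right).
\end{equation}
Suppose first that $M=h_i^j$ for some $i$ and some $0\leq j\leq n$. Put $a:=x_i^j$, so that $y_i^j=a+M$. By Lemma \ref{lem:como} and $\tau_k\leq M$,
\begin{equation}\label{eq:barrier}
x_i^k\geq a\quad\Longrightarrow\quad y_i^k\geq a+M\quad\Longrightarrow\quad x_i^{k+1}\geq a
\end{equation}
for $0\leq k\leq n$. The same implications hold with all three inequalities strict. Starting (\ref{eq:barrier}) at $k=j$ gives $y_i^n\geq a+M$. The strict version gives $x_i^0\leq a$, since otherwise $x_i^j>a$. Hence $M\leq y_i^n-x_i^0$.

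In the remaining case, $M=\tau_j$ for some $0\leq j\leq n$, and $h_i^k<M$ for all $i$ and all $0\leq k\leq n$. Put $a:=r_j$, so that $r_j'=a+M$. Comonotonicity gives
$$
r_k'<a+M\quad\Longrightarrow\quad r_k\leq a,\qquad 0\leq k\leq n.
$$
By (\ref{eq:L}) we have $r_{k+1}'\leq r_k+\max_ih_i^{k+1}$, and therefore
$$
r_k\leq a\quad\Longrightarrow\quad r_{k+1}'<a+M,\qquad 0\leq k<n.
$$
Starting from $r_j=a$, these two implications give $r_n\leq a$. They also give $r_0'\geq a+M$, since otherwise $r_j'<a+M$. Hence $M\leq r_0'-r_n$, and (\ref{eq:seg}) is proved.

\emph{Step 2: $m_k$ is constant.} Let $n\to\infty$ along a subsequence on which $\bw^n\to\bw^0$. The right side of (\ref{eq:seg}) tends to $m_0$, and the left side is at least $m_1$. So $m_1\leq m_0$ a.s. By stationarity and Lemma \ref{lem:rec} $(i)$, all $m_k$ are a.s.~equal to one random number $m$.

\emph{Step 3: $\tau_0=m$.} By the definition of $m_0$, we need only consider the case that $h_i^0=m$ for some $i$. Then (\ref{eq:barrier}) and its strict version hold for all $k\in\mathbb Z$, with $M=m$ and $a=x_i^0$. Consequently $x_i^1\geq a$, while $x_i^k\leq a$ for all $k\leq0$. Since $x_i^1$ is a cluster point of $x_i^k$ as $k\to-\infty$, we get $x_i^1=a$. Thus $\tau_0=y_i^0-x_i^1=h_i^0=m$.

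It follows that $x_i^1-x_i^0=h_i^0-\tau_0\leq0$ a.s.~for every $i$. A second application of Lemma \ref{lem:rec} $(i)$ gives $\bx^1=\bx^0$ a.s.
\end{proof}

\section{Characterization of the radial part}\label{sec:main}

The angular part enters the main result only through the symmetric set
$$
\Delta:=\bigcup_{i=1}^d\{e-\tilde e\mid e,\tilde e\in\operatorname{supp}\eps_i\}.
$$

\begin{theorem}\label{thm:main} (Main result)
Let $\bS$ take values on a monotone sphere, and suppose $R\bS$ and $R'\bS$ have continuous marginals. Realize $(Z,Z')=(\log R,\log R')$ as a comonotone pair independent of $\bS$. The following are equivalent:
\begin{itemize}
\item[(i)] $R\bS$ and $R'\bS$ have the same copula.
\item[(ii)] $(Z+\eps_i,Z'+\eps_i)$ is comonotone for every $i$.
\item[(iii)] If $(z,z')$ and $(v,v')$ belong to the support of $(Z,Z')$, then no element of $\Delta$ lies strictly between $z-v$ and $z'-v'$.
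\end{itemize}
\end{theorem}

\begin{proof}
$(i)\Longrightarrow(ii)$: Let $(\bX,\bY)$ be the coupling of the laws of $Z\1+\be$ and $Z'\1+\be$ given by Lemma \ref{lem:como}. Let $(\tilde\bX,\tilde\bY):=(Z\1+\be,Z'\1+\be)$. Since $(L(\tilde\bX),L(\tilde\bY))=(Z,Z')$, Proposition \ref{prop:two} applies. The pairs $(\tilde X_i,\tilde Y_i)$ are therefore comonotone.

$(ii)\Longrightarrow(i)$: This is Lemma \ref{lem:como}.

$(ii)\Longleftrightarrow(iii)$: The support of the $i$th pair is the closure of the set of points $(z+e,z'+e)$ with $(z,z')\in\operatorname{supp}(Z,Z')$ and $e\in\operatorname{supp}\eps_i$. So $(ii)$ says that $(z-v-t)(z'-v'-t)\geq0$ for all $t\in\Delta$ and all support points $(z,z')$ and $(v,v')$. This is $(iii)$.
\end{proof}

\begin{corollary}\label{cor:id}
Fix the law of $\bS$ on a monotone sphere, and consider all radial parts for which $R\bS$ has continuous marginals. Within this class, the copula always determines the law of $R$ up to scale if and only if $\Delta$ is dense in $\R$. This is the case if the support of some $S_i$ contains an interval $(0,\delta)$.
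\end{corollary}

\begin{proof}
If $\Delta$ is dense, then $(iii)$ forces $z-v=z'-v'$ throughout the support, so $Z'-Z$ is constant. If the support of $\eps_i$ contains a half-line, then $\Delta=\R$.

If $\Delta$ is not dense, it misses an open interval $I\subset(0,\infty)$. Choose $g\neq g'$ and $\delta>0$ such that $g\pm\delta$ and $g'\pm\delta$ lie in $I$. Let $B$ be Bernoulli$(1/2)$ and $U$ an independent standard uniform variable, and put
\begin{equation}\label{eq:twolevel}
Z=gB+\delta U,\qquad Z'=g'B+\delta U.
\end{equation}
This pair is comonotone, and both variables are continuous. The differences $z-v$ and $z'-v'$ are either equal, or both in $I$, or both in $-I$. So $(iii)$ holds, although the law of $Z'$ is not a translate of that of $Z$.
\end{proof}

In particular, a Liouville copula with given Dirichlet parameters determines its radial part up to scale. The law of $\bS$ must be fixed for such a statement: every Dirichlet vector, multiplied by a suitable Gamma variable, has independent components. The next two examples show the role of monotonicity.

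\begin{example}
Let $\bS=(e^{2W},e^W)$ with $W$ standard normal. Then $\Delta=\R$, and $\bS$ lies on the unit level set of $x_2^2/x_1$, which is homogeneous but not monotone. If $Z$ is normal with variance $v$, the copula of $R\bS$ is Gaussian with correlation
$$
\frac{v+2}{\sqrt{(v+4)(v+1)}}.
$$
This equals $3/\sqrt{10}$ for both $v=1$ and $v=4$. So $R$ is not determined up to scale.
\end{example}

\begin{example}
Theorem \ref{thm:main} fails on every set that does not lie on a monotone sphere. Such a set contains points $\boldsymbol s<\boldsymbol s'$. Let $\bS$ be uniform on these two points, and put $e_i:=\log(s_i'/s_i)>0$. In (\ref{eq:twolevel}), choose $\delta<g<\min_ie_i-\delta$ and $g'>\max_ie_i+\delta$. Both mixtures then have totally ordered support, so both have the copula $\min_iu_i$. But $g<e_1<g'$, which violates $(iii)$.
\end{example}

\section{Elliptical copulas}\label{sec:ell}

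Let $\Sigma=AA^{\top}$ be a correlation matrix of rank $k$, where $A$ is a $d\times k$ matrix. Let $\boldsymbol\Theta$ be uniform on the Euclidean unit sphere of $\R^k$ and independent of $R>0$. For $k\geq2$, the vector $\bX=RA\boldsymbol\Theta$ has continuous marginals, and its copula is called \emph{elliptical}. An ellipsoid is not a monotone sphere, but a suitable quarter of an ellipse is, and this is enough.

\begin{corollary}\label{cor:ell}
An elliptical copula of rank $k\geq2$ determines $\Sigma$, and it determines the law of $R$ up to scale.
\end{corollary}

\begin{proof}
Let $\boldsymbol U$ be the vector of probability transforms of $\bX$. By symmetry, the events $\{X_i>0\}$ and $\{U_i>1/2\}$ agree a.s. The formula $\P[X_i>0,X_j>0]=\frac14+\frac1{2\pi}\arcsin\Sigma_{ij}$ shows that the copula determines $\Sigma$, and hence $k$.

Since $k\geq2$, we may renumber the coordinates and change a sign so that $\rho:=\Sigma_{12}\in(-1,0]$. Project $\boldsymbol\Theta$ onto the plane spanned by the first two rows of $A$. The length $B$ of the projection is independent of its direction, which is uniform. Moreover $B^2\sim\mathrm{Beta}(1,k/2-1)$, with $B=1$ if $k=2$. Thus $(X_1,X_2)=RB\,\bS^0$, where $\bS^0$ is independent of $RB$, has a law depending only on $\rho$, and lies on the ellipse
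$$
N(\bx)^2:=\frac{x_1^2-2\rho x_1x_2+x_2^2}{1-\rho^2}=1.
$$
As $\rho\leq0$, the function $N$ is a monotone gauge on $(0,\infty)^2$.

Now condition on $X_1,X_2>0$. This affects only $\bS^0$, and gives a scale mixture on a monotone sphere with radial part $RB$. The support of its first angular component is an interval $[0,s]$ with $s>0$. Its copula is that of $(U_1,U_2)$ given $U_1,U_2>1/2$, which is determined by the copula of $\bX$. By Corollary \ref{cor:id}, the law of $\log R+\log B$ is determined up to translation. Finally, the characteristic function
$$
\E[e^{it\log B}]=\frac{\Gamma(1+it/2)\,\Gamma(k/2)}{\Gamma(k/2+it/2)}
$$
has no real zeros, so it can be divided out.
\end{proof}

\section{A continuity result}\label{sec:cont}

We close the chapter by showing that the radial part depends continuously on the copula. Write $C_R$ for the copula of $R\bS$.

\begin{proposition}\label{prop:cont}
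Let $\bS$ take values on a monotone sphere and have continuous marginals, and suppose $\Delta$ is dense. Then $C_{R_n}\to C_R$ pointwise if and only if $R_n/c_n$ converges weakly to $R$ for some constants $c_n>0$.
\end{proposition}

\begin{proof}
If $R_n/c_n$ converges weakly to $R$, then the mixtures converge weakly to a limit with continuous marginals, and so their copulas converge.

For the converse, we first show that $C_R(u\1)<u$ for $0<u<1$. Otherwise, with $q_i$ the $u$-quantile of $Z+\eps_i$, the events $\{Z+\eps_i\leq q_i\}$ agree a.s.~with a single event $D$ of probability $u$. By (\ref{eq:L}), $Z\leq L(\boldsymbol q)$ on $D$ and $Z>L(\boldsymbol q)$ off $D$. So $D$ is determined by $Z$. We have $\eps_i\leq q_i-Z$ on $D$ and $\eps_i>q_i-Z$ off $D$, and independence now forces every $\eps_i$ to be bounded. This contradicts the density of $\Delta$.

Normalize $Z_n=\log R_n$ to have median zero, and suppose $(Z_n)$ is not tight. Then a subsequence converges weakly in $[-\infty,\infty]$ to a law with mass $p\in(0,1/2]$ at one end. We treat the end $+\infty$, the other being symmetric. Choose $b_n\to\infty$ so slowly that $\P[Z_n>b_n/2]$ and $\P[Z_n>2b_n]$ both tend to $p$ along the subsequence. Each event $\{Z_n+\eps_i\leq b_n\}$ then differs from $\{Z_n\leq b_n\}$ by an event of vanishing probability. Since copulas are uniformly Lipschitz, $C_R((1-p)\1)=1-p$, a contradiction.

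Hence $(Z_n)$ is tight. Each of its weak limit points yields the copula $C_R$, and is a translate of $Z$ in law by Corollary \ref{cor:id}. The L\'evy distance from $Z_n$ to the set of translates of $Z$ therefore tends to zero.
\end{proof}

\textbf{Remark.} Under the assumptions of the proposition, $R$ can be estimated from ranks. Let $D_n$ be the empirical copula of an i.i.d.~sample with copula $C_R$ and unknown continuous marginals. Choose the law of $R_n$ to minimize $\|C_{R_n}-D_n\|_\infty$ to within $1/n$. Then $\|C_{R_n}-C_R\|_\infty\leq2\|D_n-C_R\|_\infty+1/n\to0$ a.s., so the estimator is strongly consistent up to scale.

\chapter{Extreme value limits of scale mixture copulas}\label{ch:tail}

Let $C$ be the copula of $R\bS$. The componentwise maxima of $n$ independent copies have copula $C^n(\bu^{1/n})$. It is standard (see Segers \cite{Se12}) that these copulas converge if and only if
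$$
\ell(\bw):=\lim_{s\downarrow0}\frac{1-C(\1-s\bw)}{s}
$$
exists for all $\bw\in[0,\infty)^d$. The limit is then $\exp\{-\ell(-\log\bu)\}$. In this case, by inclusion and exclusion, the limits
$$
\Lambda(\bw):=\lim_{s\downarrow0}\frac{\hat C(s\bw)}{s},\qquad\lambda_{ij}:=\lim_{s\downarrow0}\frac{\hat C_{ij}(s,s)}{s}
$$
exist and are determined by $\ell$. Here the $\hat C_{ij}$ are the bivariate marginals of $\hat C$. The function $\Lambda$ is non-decreasing, homogeneous of order one, and at most $\min_iw_i$. The quotients defining $\ell$ and $\Lambda$ are $1$-Lipschitz in each $w_i$. If all $\lambda_{ij}$ vanish, then $\ell(\bw)=\sum_iw_i$ by Bonferroni's inequality, and the limit is the independence copula $\Pi$.

Throughout the chapter we assume, in addition to monotonicity of $N$:
\begin{itemize}
\item[(T1)] $N$ is the restriction of a norm.
\item[(T2)] Each $S_i$ has a continuous distribution whose support is an interval $[0,s_i]$.
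\item[(T3)] For $i\neq j$, the point $(s_i,s_j)$ is not in the support of $(S_i,S_j)$.
\end{itemize}
These conditions hold if $\bS$ has a positive density on the positive part of an $\ell_p$-sphere, $1\leq p<\infty$. Put $b_i:=\log s_i$. By (T3) we can fix $\eta>0$ such that, a.s., at most one of the numbers $b_i-\eps_i$ is smaller than $2\eta$.

For a non-increasing function $G:\R\to[0,\infty)$, define
$$
G_i(x):=\E[G(x-\eps_i)],\qquad G_*(\bx):=\E\big[G\big(\max_i\,(x_i-\eps_i)\big)\big].
$$
If $\bar F(z):=\P[Z>z]$, then $\bar F_i$ and $\bar F_*$ are the marginal and joint survival functions of $Z\1+\be$. The map $\bar F\mapsto\bar F_i$ thus takes the place of the Williamson transform.

The arguments of $G$ in these expectations are bounded below and have no atoms. By bounded convergence, each $G_i$ is continuous. For the same reason, $G_i(x)$ and $G_*(\bx)$ depend continuously on $G$ under \emph{weak convergence}, meaning convergence at the continuity points of the limit.

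\section{Regularly varying radial parts}

The direct statement is a well-known consequence of Breiman's lemma \cite{Br65}; compare \cite{BN17,EOW19}. Its proof uses only that $\bS$ is bounded and that $R\bS$ has continuous marginals.

\begin{proposition}\label{prop:direct}
If $R\in\RV_{-\alpha}$ with $\alpha\in[0,\infty)$, then $\ell$ and $\Lambda$ exist and are given by
$$
\ell_\alpha(\bw):=\E\left[\max_i\frac{w_iS_i^\alpha}{\E[S_i^\alpha]}\right],\qquad\Lambda_\alpha(\bw):=\E\left[\min_i\frac{w_iS_i^\alpha}{\E[S_i^\alpha]}\right].
$$
\end{proposition}

\begin{proof}
The assumption says that $\bar F(t+z)/\bar F(t)\to e^{-\alpha z}$ as $t\to\infty$. If $V$ is bounded above and independent of $Z$, dominated convergence gives $\P[Z+V>t]/\bar F(t)\to\E[e^{\alpha V}]$. Apply this to $V=\eps_i-x_i$ and to $V=\max_i(\eps_i-x_i)$.

For small $s$, choose $t$ with $\bar F_1(t)=s\E[S_1^\alpha]$, so that $\bar F(t)/s\to1$. By the Lipschitz property, $\ell(\bw)=\ell_\alpha(\bw)$ at the point $w_i=e^{-\alpha x_i}\E[S_i^\alpha]$. For $\alpha>0$ these points are dense in $[0,\infty)^d$, which suffices. For $\alpha=0$ we obtain $\ell(\1)=1$, and monotonicity gives $\ell(\bw)=\max_iw_i$. The formula for $\Lambda$ follows by inclusion and exclusion.
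\end{proof}

\section{A comparison principle}

We call a function $G:\R\to(0,\infty)$ \emph{admissible for} $\Lambda$ if it is right-continuous and non-increasing, with $G(-\infty)=\infty$ and $G(\infty)=0$, and
\begin{equation}\label{eq:adm}
G_*(\bx)=\Lambda(G_1(x_1),\dots,G_d(x_d)),\qquad\bx\in\R^d.
\end{equation}
For example, $e^{-\alpha z}$ is admissible for $\Lambda_\alpha$ when $\alpha>0$.

Let $\nu_G$ be the measure on $\R$ with $\nu_G((z,\infty))=G(z)$. Let $\mu_G$ be the image, under $(z,\boldsymbol e)\mapsto z\1+\boldsymbol e$, of the product of $\nu_G$ and the law of $\be$. Then $\mu_G$ has marginal tails $G_i$ and joint tail $G_*$, and $\mu_G\{L>z\}=G(z)$. Each $G_i$ maps $\R$ continuously onto $(0,\infty)$, and we put $q_i^G(w):=\max\{x\mid G_i(x)\geq w\}$.

\begin{lemma}\label{lem:comp}
Let $G$ and $H$ be admissible for the same $\Lambda$. Then $\mu_H$ is the image of $\mu_G$ under the map with coordinates $x_i\mapsto q_i^H(G_i(x_i))$. If $G_i\leq H_i$ for all $i$, then $G\leq H$.
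\end{lemma}

\begin{proof}
We have $G_i(x)<w$ if and only if $x>q_i^G(w)$, and $G_i(q_i^G(w))=w$. By (\ref{eq:adm}), the image of $\mu_G$ under $\bx\mapsto(G_i(x_i))_i$ gives mass $\Lambda(\bw)$ to $\prod_i(0,w_i)$. It therefore coincides with the corresponding image of $\mu_H$. Intervals on which $H_i$ is constant carry no marginal mass, so $q_i^H(H_i(x_i))=x_i$ for $\mu_H$-a.e.~$\bx$. This proves the first assertion.

If $G_i\leq H_i$, then $q_i^H(G_i(x))\geq x$. Since $L$ is monotone, $\mu_H\{L>z\}\geq\mu_G\{L>z\}$.
\end{proof}

\begin{lemma}\label{lem:inj}
The functions $\Lambda_\alpha$, $\alpha\in[0,\infty)$, are distinct.
\end{lemma}

\begin{proof}
We have $\Lambda_0(\1)=1$. For $\alpha>0$ we have $\Lambda_\alpha(\1)<1$, since $\bS$ is not confined to a ray. So suppose that $\Lambda_\alpha=\Lambda_\beta$ with $\alpha>\beta>0$, and put $\gamma:=\alpha/\beta>1$. For $G(z)=e^{-\alpha z}$ and $H(z)=e^{-\beta z}$, the map in Lemma \ref{lem:comp} is $\bx\mapsto\gamma\bx+\bc$ for some $\bc\in\R^d$. It has the fixed point $\bx^*=-\bc/(\gamma-1)$.

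Let $\sigma$ be the law of $\be$ in the quotient space $\R^d/\R\1$. Let $B_r$ be the ball of radius $r$ about $\bx^*$ in this space, for some norm. By (\ref{eq:L}), the function
$$
\omega(\bx):=\exp\{\beta(L(\gamma\bx+\bc)-\gamma L(\bx))\}
$$
is well defined and continuous on the quotient.

Consider the set of points that project into $B_r$ and satisfy $L>0$. Its $\mu_H$-measure is $\sigma(B_r)$. A point $z\1+\be$ is mapped into it exactly when $\be$ projects into $B_{r/\gamma}$ and $z>-L(\gamma\be+\bc)/\gamma$. Computing the $\mu_G$-measure of these points gives
\begin{equation}\label{eq:balls}
\sigma(B_r)=\int_{B_{r/\gamma}}\omega\,d\sigma,\qquad r>0.
\end{equation}

The function $L$ is convex. Indeed, if $N(\bx)=N(\by)=1$ and $0<\theta<1$, then monotonicity and (T1) give $N(\bx^\theta\by^{1-\theta})\leq N(\theta\bx+(1-\theta)\by)\leq1$, and homogeneity does the rest. Applying convexity to $\bx=\gamma^{-1}(\gamma\bx+\bc)+(1-\gamma^{-1})\bx^*$ yields $\omega(\bx)\geq\omega(\bx^*)$ for all $\bx$.

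Suppose $\omega(\bx^*)\geq1$. Letting $r\to\infty$ in (\ref{eq:balls}) shows that $\omega=1$ $\sigma$-a.e. Then $\sigma(B_r)=\sigma(B_{r/\gamma})$ for all $r$, so $\sigma$ is a point mass. This contradicts (T2).

Suppose $\omega(\bx^*)<1$. Choose $r$ with $\sup_{B_r}\omega<1$. Then (\ref{eq:balls}) gives $\sigma(B_r)=0$, and by induction $\sigma(B_{\gamma^kr})=0$ for all $k$. This is impossible for a probability measure.
\end{proof}

\section{Limits of the radial tail}

In this section we assume that $\ell$ exists and that the limit copula is not $\Pi$. After renumbering, $\lambda_{12}>0$. Since nothing is assumed about $R$, we study all subsequential limits of its tail together. Such limits are a classical tool in Mercerian theorems (\cite{BGT87}, Chapter 5). The extremal ratio argument in Lemma \ref{lem:ext} is of a kind used in nonlinear Perron--Frobenius theory \cite{LeN12}.

\begin{lemma}\label{lem:cpt}
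The function $\bar F$ is positive. The functions $\bar F(t+\cdot)/\bar F_1(t)$, $t\in\R$, lie in a weakly compact metrizable set of positive, right-continuous, non-increasing functions.
\end{lemma}

\begin{proof}
Since $\lambda_{12}>0$, there is $c_0>0$ with $\hat C_{12}(p,p)\geq c_0p$ for all $p\in[0,1]$. Let $c_1:=\min_i\P[\eps_i>b_i-\eta]>0$, so that $\bar F_i(z+b_i)\geq c_1\bar F(z+\eta)$. By the choice of $\eta$,
$$
\bar F(z+2\eta)\geq\P[Z+\eps_1>z+b_1,\ Z+\eps_2>z+b_2]\geq c_0c_1\bar F(z+\eta),\qquad z\in\R.
$$
Hence $\bar F>0$. Each function $G$ in the statement satisfies $G(z+\eta)\geq c_0c_1G(z)$ for all $z$, and $G_1(0)=1$. These two conditions are preserved under weak limits. Since $c_1G(\eta-b_1)\leq G_1(0)\leq G(-b_1)$, they bound $G$ above and away from zero on every compact interval, uniformly in $G$. The claim follows from Helly's theorem.
\end{proof}

Let $\mathcal L$ consist of all positive multiples of the cluster points of $\bar F(t+\cdot)/\bar F_1(t)$ as $t\to\infty$. This set is non-empty and invariant under the shifts $G\mapsto G(a+\cdot)$. Its elements with $G_1(0)=1$ form a compact set.

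\begin{lemma}\label{lem:alt}
If $\Lambda(\1)<1$, then every $G\in\mathcal L$ is admissible for $\Lambda$. If $\Lambda(\1)=1$, then every $G\in\mathcal L$ is constant.
\end{lemma}

\begin{proof}
Divide the identity $\bar F_*(t\1+\bx)=\hat C(\bar F_1(t+x_1),\dots,\bar F_d(t+x_d))$ by $\bar F_1(t)$ and pass to the limit along a subsequence. The Lipschitz property and the homogeneity of $\Lambda$ give (\ref{eq:adm}) for every $G\in\mathcal L$.

Suppose $G$ has a finite positive limit $g$ at $+\infty$ or at $-\infty$. Letting all $x_i$ tend to that end in (\ref{eq:adm}) gives $g=g\Lambda(\1)$. This proves the first assertion.

If $\Lambda(\1)=1$, then $\Lambda(\bw)=\min_iw_i$. Fix $z$ and put $x_j=z+b_j$. By (\ref{eq:adm}), $G_*(\bx)=G_i(x_i)$ for some $i$. As $G$ is monotone, this means that $G(\max_j(x_j-\eps_j))=G(x_i-\eps_i)$ a.s. The event $\{\eps_i>b_i-\eta\}$ has positive probability. On it, the first argument is at least $z+2\eta$ and the second is less than $z+\eta$. So $G(z+\eta)=G(z+2\eta)$ for all $z$, and $G$ is constant.
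\end{proof}

\begin{lemma}\label{lem:ext}
Suppose $\Lambda(\1)<1$. Let $\mathcal K$ be a non-empty closed subset of $\mathcal L$ that is invariant under shifts and positive multiples. Fix $a>0$, and let $K$ be either the maximum or the minimum of $G_i(0)/G_i(a)$ over all $G\in\mathcal K$ and all $i$. Then some $H\in\mathcal K$ satisfies $H=KH(a+\cdot)$.
\end{lemma}

\begin{proof}
Both extrema are attained, by compactness. We treat the maximum; for the minimum, reverse the inequalities. Let it be attained at $G$ and $i$. By shift invariance, $G_j\leq KG_j(a+\cdot)$ for all $j$. Both $G$ and $KG(a+\cdot)$ are admissible by Lemma \ref{lem:alt}, so Lemma \ref{lem:comp} gives $G\leq KG(a+\cdot)$. On the other hand,
$$
\E[KG(a-\eps_i)-G(-\eps_i)]=KG_i(a)-G_i(0)=0.
$$
By (T2), $G(z)=KG(a+z)$ on a dense subset of $(-b_i,\infty)$. By right-continuity, it holds on all of this interval. Now take for $H$ any cluster point of $G(t+\cdot)/G_1(t)$ as $t\to\infty$.
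\end{proof}

\section{Characterization of the domains of attraction}

We can now assemble the pieces.

\begin{theorem}\label{thm:tail}
Let $\bS$ take values on a monotone sphere, assume (T1)--(T3), and let $C$ be the copula of $R\bS$. The following are equivalent:
\begin{itemize}
\item[(i)] $C^n(\bu^{1/n})$ converges to a copula other than $\Pi$.
\item[(ii)] $R\in\RV_{-\alpha}$ for some $\alpha\in[0,\infty)$.
\end{itemize}
The limit is then $\exp\{-\ell_\alpha(-\log\bu)\}$. For a given law of $\bS$, it determines $\alpha$.
\end{theorem}

\begin{proof}
$(ii)\Longrightarrow(i)$: Proposition \ref{prop:direct} gives the limit, which differs from $\Pi$ because $\Lambda_\alpha(\1)>0$. The last assertion is Lemma \ref{lem:inj}.

$(i)\Longrightarrow(ii)$: It suffices to find $\alpha\geq0$ such that all elements of $\mathcal L$ are multiples of $e^{-\alpha z}$. Indeed, Lemma \ref{lem:cpt} then gives $\bar F(t+z)/\bar F(t)\to e^{-\alpha z}$ for every $z$. If $\Lambda(\1)=1$, we may take $\alpha=0$ by Lemma \ref{lem:alt}. So assume $\Lambda(\1)<1$.

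Fix $a>0$, and let $K$ be either of the two extrema in Lemma \ref{lem:ext} for $\mathcal K=\mathcal L$. By that lemma, the set of $H\in\mathcal L$ with $H=KH(a+\cdot)$ is non-empty. It is also closed and invariant, so we may apply the lemma to it with $\sqrt2a$ in place of $a$. We obtain $H\in\mathcal L$ and $K'>0$ such that
$$
H(ja+k\sqrt2a)=K^{-j}(K')^{-k}H(0),\qquad j,k\in\mathbb Z.
$$
Thus $\log(H/H(0))$ is additive on a dense subgroup of $\R$. Since it is monotone, it is linear. So $H(z)=H(0)e^{-\alpha z}$ with $K=e^{\alpha a}$. Admissibility of $H$ gives $\alpha>0$ and $\Lambda=\Lambda_\alpha$.

By Lemma \ref{lem:inj}, the number $\alpha$ depends neither on $a$ nor on which extremum was chosen. The maximum and the minimum are therefore both equal to $e^{\alpha a}$. By shift invariance,
$$
G_i=e^{\alpha a}G_i(a+\cdot)\qquad\text{for all }G\in\mathcal L,\text{ all }i\text{ and all }a>0.
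$$
Lemma \ref{lem:comp}, used in both directions, gives $G=e^{\alpha a}G(a+\cdot)$ for all $a>0$. Hence $G(z)=G(0)e^{-\alpha z}$.
\end{proof}

Neither (T2) nor (T3) can simply be omitted. For (T3), take $\bS=(V/2,V/2,1-V)$ with $V$ standard uniform, and $R$ constant. The first two components are equal, and they are asymptotically independent of the third. So $(i)$ holds and $(ii)$ fails. For (T2), the main result supplies an example.

\begin{example}
Let $\bS$ be uniform on the two points $(1/3,2/3)$ and $(2/3,1/3)$, so that $\Delta=\{0,\pm\log2\}$. Let $Z$ be standard exponential. Put $Z'=T(Z)$, where $T(z)=z+c\sin(2\pi z/\log2)$ and $c>0$ is small enough for $T$ to be strictly increasing.

Since $T$ commutes with translation by $\log2$, condition $(iii)$ of Theorem \ref{thm:main} holds. Thus $R\bS$ and $R'\bS$ have the same copula, and by Proposition \ref{prop:direct} it is attracted to a limit other than $\Pi$. However, $e^z\P[Z'>z]$ is periodic and non-constant for $z\geq0$, so $R'$ is not regularly varying.
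\end{example}

Theorem \ref{thm:tail} concerns the upper tail of $R\bS$, which is the lower tail of its survival copula. It does not describe the radial parts for which the limit is $\Pi$. Nor does it cover componentwise minima, where the behavior of $\bS$ near the coordinate hyperplanes competes with that of $R$ near zero. We leave both questions open.

\end{document}
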